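# Wide stochastic networks with many classes: the exact error of the Gaussian 01-loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** A wide stochastic network can be trained by replacing its output with a Gaussian vector and optimising the resulting expected 01-loss. We determine how accurate this replacement is. Consider $n$ hidden nodes, $q$ classes, a Kullback–Leibler budget $K\gtrsim\log q$ for the output means of each class, and an arbitrary non-degenerate hidden layer. For ReLU networks with $n$ and $q$ large, the worst-case error has exact order
$$\sqrt{\frac{\log q}{n}}+\min\left\{\Big(\frac Kn\Big)^{3/2}\log q,\ \frac Kn\sqrt{\log q}\right\},$$
capped at one. The upper bound holds for every Lipschitz activation. In particular, the Gaussian loss remains accurate for $\exp(o(n^{2/3}))$ classes, and this range cannot be enlarged. Beyond it, we construct networks whose Gaussian PAC-Bayesian bound tends to zero while their true error tends to one.

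**Keywords:** Gaussian limit; 01-loss; Lower bounds; PAC-Bayes; Stochastic networks.

## 1. Introduction

Stochastic neural networks are among the few over-parameterised models with non-vacuous generalisation bounds (Dziugaite and Roy, 2017). These PAC-Bayesian bounds involve the expected 01-loss, which is hard to optimise because the law of the output has no simple form.

Clerico, Deligiannidis and Doucet (2023), henceforth CDD, proposed to replace the output of a wide shallow network by the Gaussian vector with the same mean and covariance. Using the central limit theorem of Bentkus (2005), they showed that this changes the loss by $O(n^{-1/2})$, where $n$ is the width. Their result keeps the number $q$ of classes fixed and both layers within a bounded distance of their initialisation. The explicit bound is of order $q^{7/4}/\sqrt n$ already before training. In their MNIST experiment, meanwhile, the Kullback–Leibler divergence reaches about $4900$ at width $1200$. This raises the question of how many classes, and how much training, the approximation tolerates.

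We answer with matching upper and lower bounds. Let $K\gtrsim\log q$ bound the squared distance travelled by the output means of each class, and let the hidden means move arbitrarily far, subject to a non-degeneracy condition. For ReLU networks, the Gaussian loss is uniformly accurate if and only if
$$K\sqrt{\log q}=o(n).$$
For fixed $q$, the training radius can therefore grow from $O(1)$ to $o(\sqrt n)$. For $K\asymp\log q$, the number of classes can grow from $o(n^{2/7})$ to $\exp(o(n^{2/3}))$. Below the threshold we find the exact order of the error. When $q\to\infty$, the threshold is the same for every non-affine Lipschitz activation.

General central limit theorems do not reach this range. Bentkus' inequality for convex sets has been improved by Fang and Koike (2024) and by Zhilova (2026), but these bounds remain polynomial in $q$. One can also view a correct prediction as a rectangle event for the differences of the outputs, and use the theory initiated by Chernozhukov, Chetverikov and Kato (2013). For bounded summands with a Gaussian component, Chernozhukov, Chetverikov and Koike (2023) obtained the rate $(\log q)^{3/2}/\sqrt n$, and $(\log q)^2/n$ when all third moments vanish. They also showed that both rates are optimal. Hence general bounds for rectangles, including the recent ones of Aronow and Lopatto (2026) and Lopes and Masini (2026), stop at $\log q\asymp n^{1/3}$, or at $n^{1/2}$ without skewness. Quantitative limits for networks with centred weights (Favaro et al., 2023) concern a different law, since here the means are trained and are not averaged over.

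Several of our tools come from earlier work. Lemma 7 adapts derivative estimates of Bentkus (1990), Anderson, Hall and Titterington (1998) and Fang and Koike (2021), gaining a factor $\sqrt{\log q}$ from the noise of the correct class. Lemma 8 is a one-dimensional form of the expansion of Nourdin and Peccati (2010), and Koike (2024) used Stein kernels for expansions over rectangles. That random coefficients cancel third cumulants goes back at least to Klartag and Sodin (2012). Here the cancellation must hold for exponentially many rows, against a hidden layer chosen after seeing them. Finally, our examples use the view of a Gaussian maximum that is familiar from the random energy model (Derrida, 1981).

## 2. Stochastic networks

We use the model of CDD. The network is $F(x)=W^1\phi(W^0x)$, from $\mathbb R^p$ to $\mathbb R^q$, with $q\ge2$, $\phi$ Lipschitz, and
$$W^1_{ij}=\tfrac1{\sqrt n}(\mathfrak m^1_{ij}+\mathfrak s^1_{ij}\zeta^1_{ij}),\qquad W^0_{jl}=\tfrac1{\sqrt p}(\mathfrak m^0_{jl}+\mathfrak s^0_{jl}\zeta^0_{jl}).$$
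The $\zeta$'s are independent standard normals, whose law is denoted by $\mathbb P$. The initial standard deviations equal $1$. The initial means $\widetilde{\mathfrak m}^0,\widetilde{\mathfrak m}^1$ have independent standard normal entries, whose law is denoted by $\hat{\mathbb P}$. As in the experiments of CDD, we keep $\mathfrak s^1=1$. We abbreviate $\mathfrak m^1$ to $\mathfrak m$, and write $\mathfrak m_i$ for its $i$-th row.

For a given input, the hidden nodes are independent and take the form $\Phi_j=\phi(\mu_j+\sigma_j\zeta_j)$, with $\zeta_j$ standard normal. Let $a_j,v_j,\kappa_j$ be the mean, variance and third cumulant of $\Phi_j$. Set $S=\|\Phi\|^2/n$ and $\bar S=\mathbb E S$. The output $F$, and the Gaussian vector $Z$ with the same mean and covariance, can be represented as
$$F=\frac{\mathfrak m\Phi}{\sqrt n}+\sqrt S\,\varepsilon,\qquad Z=\frac{\mathfrak m\Phi'}{\sqrt n}+\sqrt{\bar S}\,\varepsilon,\tag{1}$$
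where $\varepsilon\sim\mathcal N(0,\mathrm{Id}_q)$ and the $\Phi'_j\sim\mathcal N(a_j,v_j)$ are mutually independent, and independent of $\Phi$.

### 2.1. Gaussian approximation of the loss

Fix a constant $A$. We call an input *regular* if $\bar S>0$ and
$$\mathrm{Lip}(\phi)^2\max_j\sigma_j^2\le A\bar S.$$
This excludes hidden layers that are almost entirely switched off. For ReLU with $\mathfrak s^0=1$ and $x\ne0$, it holds whenever a fraction $2/A$ of the $\mu_j$ are non-negative.

The only other constraint on training is
$$\max_i\|\mathfrak m_i-\widetilde{\mathfrak m}_i\|^2\le K.\tag{2}$$
Equivalently, the output weights of each class have divergence at most $K/2$ from their initial law. We study
$$\mathcal E=\sup\Big|\mathbb P\big(F_y>\max_{i\ne y}F_i\big)-\mathbb P\big(Z_y>\max_{i\ne y}Z_i\big)\Big|,$$
where the supremum runs over all networks satisfying (2), all regular inputs, and all labels $y$. This is the worst-case error in the expected 01-loss, with ties counted as mistakes. It is random only through the initialisation.

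The smallest natural budget is $K\asymp\log q$. Indeed, at initialisation the largest wrong output exceeds the correct one by order $\sqrt{S\log q}$, and changing a row as in (2) moves its output by at most $\sqrt{KS}$. Define
$$r=\sqrt{\frac{\log q}{n}}+\min\left\{\Big(\frac Kn\Big)^{3/2}\log q,\ \frac Kn\sqrt{\log q}\right\}.$$

**Proposition 1 (Upper bound).** *For all $n$ and $q$ there is a function $\Omega\ge1$ of the initialisation such that, simultaneously for all $K\ge\log q$,*
$$\mathcal E\le C_A\,\Omega^3\,r.$$
*Here $C_A$ depends only on $A$, and $\hat{\mathbb P}(\Omega>w)\le Ce^{-cw}$ for absolute constants $C,c>0$. In particular, $\hat{\mathbb E}\mathcal E=O(r)$.*

*Proof sketch.* We interpolate between $\Phi$ and $\Phi'$, which leaves the third cumulants of $\mathfrak m\Phi/\sqrt n$ as the leading error. A trained hidden layer can align with a few rows of $\widetilde{\mathfrak m}$ and make their cumulants large. We show that it cannot align with many rows, and that small sets of classes carry a small share of the derivatives of the loss. See Appendix A.2. ∎

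The result also covers the lazy regime of CDD, where $x\neq0$ is fixed and all hyper-parameters, including $\mathfrak s^1$, move by $O(1)$ in Frobenius norm. There $\bar S$ is bounded below and $\mathbb E\|\Phi\|_4^4=O(n)$, in $\hat{\mathbb P}$-probability. Resetting $\mathfrak s^1$ to $1$ changes the vector of conditional output variances by $O(\|\Phi\|_4^2/n)$ in Euclidean norm. By Pinsker's inequality, this changes the laws of $F$ and $Z$ by $O(n^{-1/2})$ in total variation. The error in that regime is therefore $O_{\hat{\mathbb P}}\big(\sqrt{(\log q)/n}+(\log q)^{3/2}/n\big)$.

### 2.2. Lower bounds

Each of the three regimes of $r$ is attained. All our examples keep every standard deviation equal to $1$.

**Proposition 2 (Exact order).** *Let $\phi=\mathrm{ReLU}$ and $A\ge2$. There are absolute constants $c,C_0,n_0>0$ such that, for all $n,q\ge n_0$ and $K\ge C_0\log q$,*
$$\hat{\mathbb E}\mathcal E\ge c\min\{1,r\}.$$

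**Proposition 3 (General activations).** *Let $\phi$ be Lipschitz and not affine. There are constants $A,C_0$, depending on $\phi$, such that $\mathcal E\to1$ in probability whenever $n,q\to\infty$, $K\ge C_0\log q$ and $K\sqrt{\log q}/n\to\infty$.*

*Proof sketch.* The largest wrong output responds to small perturbations like a soft maximum at inverse temperature $\beta\sim\sqrt{2\log q}$. We connect each wrong class to a random subset of $d$ hidden nodes, with weights $\lambda/\beta$. This costs $K\asymp nd/\log q$, and moves the maximum by $\beta^{-1}\sum_{j\le d}f(\lambda\Phi_j)$ for a non-polynomial function $f$. The shift depends on more than two moments of each node, so the two models differ by order $d/\beta\asymp K\sqrt{\log q}/n$. A single node gives the term $(K/n)^{3/2}\log q$. The term $\sqrt{(\log q)/n}$ comes from aligning the hidden layer with the correct class. See Appendices A.3–A.5. ∎

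**Corollary 4.** *Let $\phi=\mathrm{ReLU}$ and $A\ge2$, and let $q\ge2$ and $K\ge C_0\log q$ depend on $n$. Then $\mathcal E\to0$ in probability if and only if $K\sqrt{\log q}=o(n)$.*

*Proof.* Sufficiency follows from Proposition 1. Conversely, suppose that $K\sqrt{\log q}/n$ is bounded below along a subsequence. If $q$ is unbounded along it, Proposition 2 applies. The case of constant $q$ is treated at the end of Appendix A.5. ∎

## 3. PAC-Bayesian training in the Gaussian limit

Let the prior $\mathcal P$ be the initial law of the weights, and let $\mathcal Q$ be their law after training on an iid sample $\mathcal S$ of size $m\ge8$. Write $L_X(\mathcal Q)$ and $L_{\mathcal S}(\mathcal Q)$ for the true and empirical expected losses. A superscript $G$ indicates that $F$ has been replaced by $Z$. The training objective of CDD is
$$\mathcal G(\mathcal Q)=\mathrm{kl}^{-1}\big(L^G_{\mathcal S}(\mathcal Q)\,\big|\,\mathrm{pen}\big),\qquad \mathrm{pen}=\frac{\mathrm{KL}(\mathcal Q\|\mathcal P)+\log(2\sqrt m/\delta)}{m},$$
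where $\mathrm{kl}^{-1}(u|c)=\sup\{v:\mathrm{kl}(u\|v)\le c\}$ and $\mathrm{kl}$ is the divergence between Bernoulli laws. Below the threshold, a vanishing correction makes this objective a valid bound.

**Corollary 5.** *With probability at least $1-\delta-\delta'$ over the sample and the initialisation, every network with $\mathfrak s^1=1$ satisfies*
$$L_X(\mathcal Q)\le\mathrm{kl}^{-1}\Big(1\wedge\big[L^G_{\mathcal S}(\mathcal Q)+\iota+C_A'\log^3(e/\delta')\,r\big]\ \Big|\ \mathrm{pen}\Big).$$
*Here $\iota$ is the fraction of training inputs that are not regular, $C'_A$ depends only on $A$, and $r$ is evaluated at the smallest $K\ge\log q$ satisfying (2).*

*Proof.* With probability at least $1-\delta$, we have $L_X(\mathcal Q)\le\mathrm{kl}^{-1}(L_{\mathcal S}(\mathcal Q)|\mathrm{pen})$ for all $\mathcal Q$ (Maurer, 2004). Apply Proposition 1 to each regular input. ∎

Above the threshold, the objective can be maximally wrong, even with an untrained hidden layer.

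**Proposition 6 (Failure of the Gaussian bound).** *Let $\phi=\mathrm{ReLU}$ and $A=2$. Suppose that $n,q\to\infty$, $K\ge C_0\log q$ and $K\sqrt{\log q}/n\to\infty$. There are noiseless classification problems, and posteriors $\mathcal Q$ that change only $\mathfrak m^1$, such that (2) holds and all inputs are regular with probability tending to one, while*
$$L^G_X(\mathcal Q)\to0,\qquad L_X(\mathcal Q)\to1$$
*in probability. If $\delta$ is fixed and $m/(qK)\to\infty$, then also $\mathcal G(\mathcal Q)\to0$ in probability.*

*Proof sketch.* We take one-hot inputs and apply the perturbation above to every class. We then raise each correct output to a level between the largest wrong output of $Z$ and that of $F$. See Appendix A.4. ∎

## 4. Conclusions and perspectives

The Gaussian 01-loss is accurate well beyond the lazy regime and for a number of classes that is exponential in a power of the width. Its range of validity is governed by $K\sqrt{\log q}/n$. Since Proposition 1 is uniform over regular inputs, it also applies to the last two layers of a deep network, conditionally on the earlier ones. This allows one more layer to be integrated out than in the conditional method of Clerico, Deligiannidis and Doucet (2022).

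Three limitations remain. We have not tracked constants, so Corollary 5 is not yet a numerical substitute for Monte Carlo evaluation. The output standard deviations may move only by a bounded amount. Finally, the lower bounds concern worst-case posteriors, and we do not claim that gradient descent finds them.

## Appendix A. Omitted proofs

We write $\psi$ and $\Psi$ for the standard normal density and distribution function, and $\bar\Psi=1-\Psi$. The symbol $[t]_b$ denotes $t$ clipped to $[-b,b]$, and acts entrywise on matrices. We set
$$k=\log q,\qquad\gamma=\frac{Kk}{n},\qquad\rho=\frac{\min\{\gamma,\gamma^{3/2}\}}{\sqrt k},$$
so that $r=\sqrt{k/n}+\rho$. In A.1 and A.2, constants $C$ depend at most on $A$.

### A.1. Preliminary lemmas

Fix a label $y$ and define, for $w\in\mathbb R^q$,
$$h(w)=\mathbb P\big(w_y+\varepsilon_y>\max_{i\ne y}(w_i+\varepsilon_i)\big)=\int\psi(t-w_y)\prod_{i\ne y}\Psi(t-w_i)\,dt.$$

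**Lemma 7.** *For $s\in\{2,3,4\}$, every $w$, and every set $I$ of classes,*
$$\sum_{i_1,\dots,i_s}|\partial_{i_1\dots i_s}h(w)|\le Ck^{(s-1)/2},\qquad\sum_{i_1\in I}\sum_{i_2,i_3}|\partial_{i_1i_2i_3}h(w)|\le C\sqrt{k\log(2+|I|)}.$$

*Proof.* Put $\beta_I=2\sqrt{\log(2+|I|)}$ and
$$\ell(t)=-\sum_{i\ne y}\log\Psi(t-w_i),\qquad\Sigma^I_s(t)=\sum_{i\in I\setminus\{y\}}\frac{|\Psi^{(s)}(t-w_i)|}{\Psi(t-w_i)}.$$
We claim that, for $1\le s\le4$,
$$\text{(a)}\ \ \Sigma_s^I\le C\beta_I^{s-1}(1+\ell)^{s-1}(1+|\ell'|),\qquad\text{(b)}\ \ \Sigma_s^I\le C\beta_I^{s}(1+\ell)^{s+1}.$$
Write $v=t-w_i$, and recall that $|\Psi^{(s)}(v)|\le C(1+|v|)^{s-1}\psi(v)$. A term with $v>\beta_I$ is at most $Ce^{-v^2/4}\le C/(2+|I|)$, so these terms sum to at most $C$.

For the other terms, $1+|v|\le C\beta_I(1+\ell)$, because $v<0$ implies $v^2\le-2\log\Psi(v)\le2\ell$. Since $|\ell'|=\sum_{i\ne y}(\psi/\Psi)(t-w_i)$, this gives (a). For (b), use also $\psi(v)/\Psi(v)\le C(1+|v|)(-\log\Psi(v))$. This follows from the Mills bound $\psi(v)\le(1+|v|)\bar\Psi(|v|)$.

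Now differentiate under the integral and group equal indices. The first sum in the lemma is at most a bounded number of terms of the form
$$\int|\psi^{(s_0)}(t-w_y)|\,e^{-\ell(t)}\prod_{l\ge1}\Sigma^{[q]}_{s_l}(t)\,dt,\qquad s_0+\sum_{l\ge1}s_l=s,$$
where $[q]$ is the set of all classes. If the product is empty, the term is bounded. Otherwise apply (a) to one factor and (b) to the others. Since $\ell$ is monotone,
$$\int|\psi^{(s_0)}(t-w_y)|\,e^{-\ell}(1+\ell)^8(1+|\ell'|)\,dt\le C.$$
The term is therefore at most $Ck^{(s-s_0-1)/2}$.

In the second sum, the terms with $i_1=y$ have $s_0\ge1$ and contribute at most $C\sqrt k$. In the others, the factor containing $i_1$ is a $\Sigma^I$. Apply (a) to a different factor if there is one, and to this factor otherwise. Apply (b) to all remaining factors. The result is at most $C\beta_I\beta_{[q]}$. ∎

**Lemma 8.** *Let $\xi=\varphi(\zeta)$ be centred, with $\zeta$ standard normal and $\mathrm{Lip}(\varphi)^2\le A$. Let $v$ and $\kappa$ be its variance and third cumulant. There are functions $\Gamma_1,\Gamma_3$ of $\zeta$, bounded by $C$, such that*
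$$\mathbb E[\xi f(\xi)]=\mathbb E[\Gamma_1f'(\xi)]=v\,\mathbb Ef'(\xi)+\tfrac\kappa2\,\mathbb Ef''(\xi)+\mathbb E[\Gamma_3f'''(\xi)]$$
*for all smooth $f$ whose derivatives grow at most polynomially. Moreover, $|\kappa|\le C$.*

*Proof.* Define $\mathcal Tg(t)=\psi(t)^{-1}\int_t^\infty(g-\mathbb Eg(\zeta))\psi$. Integration by parts gives
$$\mathrm{Cov}(g(\zeta),f(\xi))=\mathbb E[\mathcal Tg(\zeta)\,\varphi'(\zeta)f'(\xi)].$$
The standard bounds for Stein's equation are $\|\mathcal Tg\|_\infty\le2\|g'\|_\infty$ and $\|\mathcal Tg\|_\infty\le\sqrt{\pi/2}\,\|g-\mathbb Eg(\zeta)\|_\infty$ (Chen, Goldstein and Shao, 2011, Lemma 2.4). Hence $\Gamma_1=\varphi'\mathcal T\varphi$, $\Gamma_2=\varphi'\mathcal T\Gamma_1$ and $\Gamma_3=\varphi'\mathcal T\Gamma_2$ are bounded. Applying the identity three times gives the expansion, with coefficients $\mathbb E\Gamma_1$ and $\mathbb E\Gamma_2$. The choices $f(t)=t$ and $f(t)=t^2$ identify these as $v$ and $\kappa/2$. ∎

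The next lemma contains all that we need from the initialisation. Assume $k\le n$, and set $b=\sqrt{n/k}$ and $\hat{\mathfrak m}=[\widetilde{\mathfrak m}]_b$. For $\kappa\in\mathbb R^n$ and a triple $\mathbf i=(i_1,i_2,i_3)$ of classes, not necessarily distinct, let
$$T_\kappa(\mathbf i)=\sum_j\kappa_j\,\hat{\mathfrak m}_{i_1j}\hat{\mathfrak m}_{i_2j}\hat{\mathfrak m}_{i_3j}.$$

**Lemma 9.** *There is $\Omega\ge1$, with $\hat{\mathbb P}(\Omega>w)\le Ce^{-cw}$ for absolute constants, such that:*

1. *$\|\widetilde{\mathfrak m}_i-\hat{\mathfrak m}_i\|\le\Omega\sqrt k$ and $\sum_j\hat{\mathfrak m}_{ij}^4\le\Omega^2n$ for all $i$.*
2. *For every $\kappa\in[-1,1]^n$ and every $N\in\{1,2,4,\dots\}$ with $N\le n/k$, there is a set $I_N$ of at most $3(N-1)$ classes such that $|T_\kappa(\mathbf i)|\le4\Omega^2n/\sqrt N$ for all triples with no index in $I_N$.*

*Proof.* The quantity $\|\widetilde{\mathfrak m}_i-\hat{\mathfrak m}_i\|$ is $1$-Lipschitz in $\widetilde{\mathfrak m}_i$. Its mean is at most $\sqrt{3k}$, since $(t-[t]_b)^2\le t^4/b^2$. The quantity $(\sum_j\hat{\mathfrak m}_{ij}^4)^{1/2}$ is $2b$-Lipschitz and has mean at most $\sqrt{3n}$. By Gaussian concentration, part 1 holds with constant $\sqrt3+w$, except with probability $2e^{k-w^2k/8}$.

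For part 2, define $T^N_\kappa$ like $T_\kappa$, but with clipping at $\sqrt N\le b$. Only the columns in which one of the three entries exceeds $\sqrt N$ in modulus are affected. Part 1 therefore gives
$$|T_\kappa(\mathbf i)-T_\kappa^N(\mathbf i)|\le\frac1{\sqrt N}\sum_j\max_l\hat{\mathfrak m}_{i_lj}^4\le\frac{3\Omega^2n}{\sqrt N}.\tag{3}$$

Fix $\kappa\in\{\pm1\}^n$, signs $\epsilon_1,\dots,\epsilon_N$, and triples $\mathbf i_1,\dots,\mathbf i_N$ with pairwise disjoint index sets. Then $\sum_l\epsilon_lT^N_\kappa(\mathbf i_l)$ is a sum of $Nn$ independent symmetric variables. By Hölder's inequality, their absolute moments of order $s\ge2$ are at most
$$\mathbb E\big|[\zeta]_{\sqrt N}\big|^{3s}\le N^{(s-2)/2}\,\mathbb E|\zeta|^{2s+2}\le C^ss!\,N^{(s-2)/2}.$$
By Bernstein's inequality (Boucheron, Lugosi and Massart, 2013, Theorem 2.10), the sum exceeds $C(\sqrt{Nnu}+\sqrt Nu)$ with probability at most $e^{-u}$.

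For each $N$ there are at most $2^n2^Nq^{3N}\le e^{5n}$ choices, and there are at most $e^n$ values of $N$. Take $u=(6+w)n$. Except with probability $e^{-wn}$, all choices satisfy
$$\sum_{l\le N}|T^N_\kappa(\mathbf i_l)|\le C(6+w)\,n\sqrt N.\tag{4}$$
By convexity, this extends to $\kappa\in[-1,1]^n$. Let $\Omega\ge1$ be the smallest number for which part 1 holds and (4) holds with right-hand side $\Omega n\sqrt N$. It has the stated tail.

Given $\kappa$ and $N$, call a triple bad if $|T^N_\kappa(\mathbf i)|>\Omega n/\sqrt N$. There cannot be $N$ disjoint bad triples. Let $I_N$ be the union of a maximal disjoint family of them. Every bad triple meets $I_N$, and (3) concludes the proof. ∎

### A.2. Proof of Proposition 1

If $k>n$, then $r>1$ and we take $\Omega=1$. Otherwise, take $\Omega$ from Lemma 9, and fix a network, a regular input and a label. Rescaling $\phi$ does not change the predictions, so we may assume $\bar S=1$.

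Put $\xi=\Phi-a$, $\xi'=\Phi'-a$ and $M=\mathfrak ma/\sqrt n$. Lemma 8 applies to each $\xi_j$. It also applies to each $\xi'_j$, since $v_j\le A$.

*Step 1: freezing the variance.* Given $\Phi$, the probability of a correct prediction is $h(w/\sqrt S)$, where $w=M+\mathfrak m\xi/\sqrt n$. The function $h(\cdot/\theta)$ is an indicator convolved with $\mathcal N(0,\theta^2\mathrm{Id})$. The heat equation thus gives $\partial_\theta\,h(w/\theta)=\theta^{-1}(\Delta h)(w/\theta)$. By Lemma 7, replacing $S$ by $1$ costs at most $C\sqrt k\,|\sqrt S-1|$. This bound is trivial when $\sqrt S<1/2$, which includes the case $S=0$.

The map $\zeta\mapsto\sqrt S$ is $\sqrt{A/n}$-Lipschitz and $\mathbb ES=1$. The Gaussian Poincaré inequality gives $\mathbb E(\sqrt S-1)^2\le2\,\mathrm{Var}\sqrt S\le2A/n$. This step therefore costs at most $C\sqrt{k/n}$. It remains to compare $\mathbb Eh(M+\mathfrak m\xi/\sqrt n)$ with $\mathbb Eh(M+\mathfrak m\xi'/\sqrt n)$.

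*Step 2: removing large entries.* Let $\delta=\mathfrak m-\hat{\mathfrak m}$. By (2), Lemma 9 and $K\ge k$, its rows have norm at most $R=2\Omega\sqrt K$. Write $\mathfrak m=\bar{\mathfrak m}+e$, where
$$\bar{\mathfrak m}=\hat{\mathfrak m}+[\delta]_b,\qquad e=\delta-[\delta]_b.$$
We will repeatedly use the quantity
$$P=k\,n^{-3/2}R^2(b\wedge R)\le8\Omega^3\rho.$$
Keeping $M$ fixed, the first identity of Lemma 8 gives
$$\frac d{d\tau}\mathbb Eh\Big(M+\frac{(\bar{\mathfrak m}+\tau e)\xi}{\sqrt n}\Big)=\frac1n\sum_{i,i'}\mathbb E\Big[\partial_{ii'}h\sum_j\Gamma_{1,j}\,e_{ij}(\bar{\mathfrak m}+\tau e)_{i'j}\Big].$$
We have $|\bar{\mathfrak m}_{ij}|\le2b$, $\|e_i\|_1\le R^2/b$ and $\|e_i\|\le R$. So the inner sum is at most $CR^2$ in modulus for $\tau\in[0,1]$. It vanishes if $R\le b$. By Lemma 7, dropping $e$ costs at most $C\sqrt k\,R^2n^{-1}\mathbf 1_{R>b}\le CP$. The same holds for $\xi'$.

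*Step 3: interpolation.* Let $H(u)=h(M+\bar{\mathfrak m}u/\sqrt n)$ and $\xi^\tau=\sqrt\tau\,\xi+\sqrt{1-\tau}\,\xi'$. Apply Lemma 8 to each coordinate. The variance terms cancel, leaving
$$\frac d{d\tau}\mathbb EH(\xi^\tau)=\frac{\sqrt\tau}4\sum_j\kappa_j\,\mathbb E\,\partial_j^3H(\xi^\tau)+\frac\tau2\sum_j\mathbb E\big[\Gamma_{3,j}\,\partial_j^4H(\xi^\tau)\big].\tag{5}$$
By the chain rule, Hölder's inequality and Lemma 7, the last sum is at most
$$\frac{Ck^{3/2}}{n^2}\max_i\sum_j\bar{\mathfrak m}_{ij}^4\le\frac{Ck^{3/2}}{n^2}\big(\Omega^2n+R^2(b\wedge R)b\big)= C\Big(\frac{\Omega^2k^{3/2}}n+P\Big).$$

*Step 4: third cumulants.* The first sum in (5) is the expectation of
$$n^{-3/2}\sum_{\mathbf i}\partial_{\mathbf i}h\sum_j\kappa_j\,\bar{\mathfrak m}_{i_1j}\bar{\mathfrak m}_{i_2j}\bar{\mathfrak m}_{i_3j}.$$
The inner sum differs from $T_\kappa(\mathbf i)$ by at most
$$C\max_{i,i'}\sum_j\big|[\delta_{ij}]_b\big|\big(\hat{\mathfrak m}_{i'j}^2+[\delta_{i'j}]_b^2\big)\le C\big(R\,\Omega\sqrt n+R^2(b\wedge R)\big).$$
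By Lemma 7, this difference contributes at most $C(\Omega^2k\sqrt K/n+P)$.

Now apply Lemma 9 to $\kappa/C$. If $N$ is the first scale at which $\mathbf i$ meets $I_N$, then $N\ge2$ and $\mathbf i$ avoids $I_{N/2}$. If there is no such scale, use the largest one, which exceeds $n/(2k)$. In both cases,
$$|T_\kappa(\mathbf i)|\le C\Omega^2n\Big(\sqrt{k/n}+\sum_NN^{-1/2}\,\mathbf 1\{\mathbf i\text{ meets }I_N\}\Big).$$
The two estimates of Lemma 7 then give
$$n^{-3/2}\sum_{\mathbf i}|\partial_{\mathbf i}h|\,|T_\kappa(\mathbf i)|\le C\Omega^2\Big(\frac{k^{3/2}}n+\sqrt{\frac kn}\,\sum_N\sqrt{\frac{\log(3N)}N}\Big).$$
The last sum is bounded, because $N$ runs over powers of two.

Since $K\ge k$, the total error is at most $C\Omega^3(\sqrt{k/n}+k\sqrt K/n+\rho)$. If $\gamma\le1$, then $k\sqrt K/n=\sqrt{\gamma k/n}\le\sqrt{k/n}$. If $\gamma\ge1$, then $k\sqrt K/n\le K\sqrt k/n=\rho$. ∎

### A.3. The basic construction

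For $q\ge3$, define $z$ by $(q-1)\bar\Psi(z)=1$, and let $\beta=\psi(z)/\bar\Psi(z)$. Both are asymptotic to $\sqrt{2k}$ as $q\to\infty$.

**Lemma 10.** *Let $g_i$ be independent standard normals. Let $Y_i$ be iid, independent of the $g_i$, with $|Y_i|\le D$. Put*
$$X=\max_{i\le q-1}(g_i+Y_i),\qquad\Lambda=\log\mathbb Ee^{\beta Y_1},\qquad G=\beta(X-z)-\Lambda.$$
*Then $\mathbb P(|G|>v)\le2e^{4D^2-v/2}$ for $0\le v\le\beta^2/2$. If $q\to\infty$ and $D\to0$, then $G$ converges in law to a standard Gumbel variable.*

*Proof.* Since $-1\le(\log\bar\Psi)''\le0$, we have
$$e^{-\beta w-w^2/2}\le(q-1)\bar\Psi(z+w)\le e^{-\beta w}\qquad\text{for all }w\in\mathbb R.$$
Let $N(v)=(q-1)\mathbb P\big(g_1+Y_1>z+(\Lambda+v)/\beta\big)$. Take $w=(\Lambda+v)/\beta-Y_1$ and average. Since $|\Lambda|\le\beta D$, we obtain
$$e^{-v-4D^2-v^2/\beta^2}\le N(v)\le e^{-v}.$$
Now $\mathbb P(G\le v)=(1-N(v)/(q-1))^{q-1}$, which gives the Gumbel limit. It also gives $\mathbb P(G>v)\le N(v)$ and $\mathbb P(G\le-v)\le e^{-N(-v)}\le1/N(-v)$. ∎

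We treat the two models in (1) together. Set $(u_j,\varsigma_j)=(\Phi_j,\Phi_j^2)$ for the network, and $(u_j,\varsigma_j)=(\Phi'_j,\mathbb E\Phi_j^2)$ for its approximation. In both cases the output is
$$\frac{\mathfrak mu}{\sqrt n}+\sqrt{S_u}\,\varepsilon,\qquad S_u=\frac1n\sum_j\varsigma_j.$$

From now on, $\mathbf P$ and $\mathbf E$ average over all randomness, including the initialisation. The *accuracy* of a model is its $\mathbf P$-probability of a correct prediction. For any construction, $\hat{\mathbb E}\mathcal E$ is at least the absolute difference of the two accuracies, minus the probability that (2) or regularity fails.

In every example, $\sigma_j=1$ and the pairs $(u_j,\varsigma_j)$ are iid under $\mathbf P$, with a fixed law and finite moments. We write $U$ and $U'$ for $u_1$ in the network and in the approximation. They have the same second moment and the same mean, denoted by $\alpha$. We write $\bar u$ for the average of the $u_j$.

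Suppose that the hidden layer is independent of $\widetilde{\mathfrak m}$, that $\mathbf EU^2=1$, and that $\alpha\ne0$. Let $\omega_i\in\{0,1\}^n$ be independent vectors whose first $d$ entries are iid Bernoulli$(\pi_0)$ and whose other entries vanish. With $\mathbf 1$ the all-ones vector, set
$$\mathfrak m_y=\widetilde{\mathfrak m}_y+\frac{\sqrt2\,t}{\alpha\sqrt n}\mathbf 1,\qquad\mathfrak m_i=\widetilde{\mathfrak m}_i+\sqrt{2n}\,\eta\,\omega_i\quad(i\ne y).\tag{6}$$
The squared displacements are $2t^2/\alpha^2$ and at most $2n\eta^2d$, respectively.

Condition on the hidden layer and divide the outputs by $\sqrt2$. They become $\theta_ug_y+t\bar u/\alpha$ and $\theta_ug_i+\eta\,\omega_i\cdot u$, where the $g_i$ are independent standard normals and $\theta_u^2=(\|u\|^2/n+S_u)/2$. Both $\theta_u$ and $\bar u/\alpha$ equal $1+O(n^{-1/2})$ in $L^2$. We also have $\sup_w|\Psi(w/\theta)-\Psi(w)|\le C|\theta-1|$ and $\mathbf E\max_i|g_i|\le C\sqrt k$. Integrating out $g_y$ therefore gives
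$$\text{accuracy}=\mathbf E\Psi(t-X)+O\Big(\frac{|t|+\sqrt k}{\sqrt n}\Big),\qquad X=\max_{i\ne y}(g_i+\eta\,\omega_i\cdot u).\tag{7}$$

Unless otherwise stated, we take $\eta=\lambda/\beta$ with $0<\lambda\le1$, and $t\sim\sqrt{2k}$. For large $q$, (2) then holds if $2\lambda^2d\le\gamma$ and $C_0\ge5/\alpha^2$. Define
$$f(w)=\log(1-\pi_0+\pi_0e^w),\qquad\nu=\mathbf Ef(\lambda U),\qquad\nu'=\mathbf Ef(\lambda U'),$$
and let $\nu_u$ stand for $\nu$ or $\nu'$ according to the model.

Given $u$, Lemma 10 applies with $\Lambda=\sum_{j\le d}f(\lambda u_j)$ and $D=\eta\sum_{j\le d}|u_j|$. Integrating its tail bound gives $\mathbf E\min\{|G|,\beta^2/2\}\le C(1+\mathbf ED^2)$. Moreover, $\mathbf ED^2\le d^2/\beta^2$ and $\mathbf E|\Lambda-d\nu_u|\le\sqrt d$. Hence, if $d\to\infty$ and $d=o(k)$,
$$\mathbf E\min\big\{|\beta(X-z)-d\nu_u|,\ \beta^2/2\big\}=o(d).\tag{8}$$
In particular, $X=z+(\nu_u+o_{\mathbf P}(1))\,d/\beta$.

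*The ReLU case.* For an untrained hidden layer and $\|x\|^2=p$, the $\mu_j$ are independent standard normals. Then $\mathbf EU^2=1$, $\alpha=\pi^{-1/2}$, and $\mathbf E[\mu_1u_1]=1/2$. As $\bar S$ is an average of iid non-negative variables with mean one, the input is regular for $A=2$, except with probability $e^{-cn}$.

Write $a(\mu),v(\mu),\kappa(\mu)$ for the first three cumulants of $\phi(\mu+\zeta)$. A non-decreasing convex function of a Gaussian variable has non-negative third cumulant (van Zwet, 1964). Also, $\kappa$ is continuous and $\kappa(0)=a(0)/2+2a(0)^3>0$. Thus
$$\bar\kappa:=\mathbf EU^3-\mathbf EU'^3=\mathbf E\kappa(\mu_1)>0.$$
We take $\pi_0=1/3$, so that $f'''(0)=2/27$. Since $f^{(4)}$ is bounded, Taylor's formula gives
$$\nu>\nu'\quad\text{for all sufficiently small }\lambda>0.\tag{9}$$

### A.4. Proofs of Propositions 3 and 6

In both proofs we may assume $k\le n^{3/4}$. Otherwise, we run the construction on the first $\lfloor e^{n^{3/4}}\rfloor$ classes, for which the hypotheses still hold. Every other class receives no data and has the row $\widetilde{\mathfrak m}_i-\mathrm{sign}(\alpha)\sqrt{K/n}\,\mathbf 1$. In either model, the largest output of these extra classes is at most
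$$(2+o_{\mathbf P}(1))\sqrt k-(|\alpha|+o_{\mathbf P}(1))\sqrt K.$$
With probability tending to one this is negative, whereas the correct output below is positive. The accuracies therefore change by $o(1)$.

The hypotheses give $\gamma/\sqrt k\to\infty$ and $k\to\infty$. We can thus choose integers $d$ with
$$\sqrt k\ll d\ll\min\{k,\gamma\}.$$

**Proof of Proposition 3.** We first find $\mu$ such that $\phi(\mu+\zeta)$ is not Gaussian. Suppose there is none. Let $p_\mu$ be the $\mathcal N(a(\mu),v(\mu))$ density, where $v(\mu)>0$ because $\phi$ is not constant. A change of measure gives, for almost every $w$,
$$\log\mathbb E\big[e^{\mu\zeta}\,\big|\,\phi(\zeta)=w\big]=\frac{\mu^2}2+\log\frac{p_\mu(w)}{p_0(w)}.$$
The left-hand side is convex in $\mu$, and the right-hand side is quadratic in $w$. Letting $|w|\to\infty$ shows that $-1/v$ is convex. Being negative on $\mathbb R$, it is constant. Letting $w\to\pm\infty$ then shows that $a$ is both convex and concave, hence affine. Gaussian convolution is injective, so $\phi$ is affine, a contradiction.

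The set of $\mu$ for which $\phi(\mu+\zeta)$ is not Gaussian is open, and $a$ is analytic and not identically zero. Choose such a $\mu$ with $a(\mu)\ne0$, and set all hidden means equal to it. The input is regular with $A=\mathrm{Lip}(\phi)^2/\mathbf EU^2$. Rescale $\phi$ so that $\mathbf EU^2=1$.

Take $\lambda=1$. There is $\pi_0\in(0,1)$ with $\nu\ne\nu'$. Otherwise, differentiating in $\log(\pi_0/(1-\pi_0))$ would show that $U$ and $U'$ have the same convolution with the logistic law. The characteristic function of that law has no zeros, so $U$ would be Gaussian.

Use (6) with $t=z+(\nu+\nu')d/(2\beta)$. By (8), $t-X$ tends in probability to $+\infty$ in one model and to $-\infty$ in the other. By (7), the accuracies tend to $1$ and $0$. Hence $\hat{\mathbb E}\mathcal E\to1$. ∎

**Proof of Proposition 6.** Let the label $y$ be uniform, and let the input be $\sqrt p$ times the $y$-th basis vector, with $p=q$. Leave the hidden layer untrained. Its mean vector at this input is the $y$-th column $\mu^y$ of $\widetilde{\mathfrak m}^0$. Since $k\le n^{3/4}$, with probability tending to one all inputs are regular and all $\|\mu^i\|^2\le2n$.

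Fix $\lambda$ as in (9), and define
$$\tau=z+\frac d\beta\Big(\frac{\nu+\nu'}2-\frac{\lambda\alpha}3\Big),\qquad\theta=\Big(1-\frac{4\tau^2}n\Big)^{-1/2},\qquad t=\theta\tau.$$
Then $\theta^2=1+4t^2/n\to1$ and $t\sim\sqrt{2k}$. For every class, set
$$\mathfrak m_i=\widetilde{\mathfrak m}_i+\frac{\sqrt8\,t}{\sqrt n}\,\mu^i+\sqrt{2n}\,\theta\eta\,\omega_i.$$
On the event above, the squared displacement is at most $32t^2+4n\theta^2\eta^2d=(64+o(1))k+o(K)$. So (2) holds for large $n$ if $C_0\ge100$.

Fix $y$, condition on the hidden layer at its input, and divide the outputs by $\sqrt2$. The vectors $\mu^i$ with $i\ne y$ are still independent standard normals. The wrong outputs are therefore $\theta_ug_i+\theta\eta\,\omega_i\cdot u$, where now
$$\theta_u^2=\tfrac12\big((1+8t^2/n)\|u\|^2/n+S_u\big)=\theta^2+O_{\mathbf P}(n^{-1/2}).$$
By (8), their maximum is
$$\theta X+O_{\mathbf P}(\sqrt{k/n})=\theta\Big(z+\frac d\beta\big(\nu_u+o_{\mathbf P}(1)\big)\Big).$$
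The correct output is
$$O_{\mathbf P}(1)+2t\,\frac{\mu^y\cdot u}n+\theta\eta\,\omega_y\cdot u=\theta\Big(z+\frac d\beta\Big(\frac{\nu+\nu'}2+o_{\mathbf P}(1)\Big)\Big).$$
Here we used $\mu^y\cdot u/n=1/2+O_{\mathbf P}(n^{-1/2})$, $\omega_y\cdot u=d(\alpha/3+o_{\mathbf P}(1))$, and $d/\beta\to\infty$.

As $\nu>\nu'$, we obtain $\mathbf EL_X(\mathcal Q)\to1$ and $\mathbf EL^G_X(\mathcal Q)\to0$, which imply convergence in probability. The posterior does not depend on the sample, so $\mathbf EL^G_{\mathcal S}(\mathcal Q)\to0$ as well. Finally, (2) gives $\mathrm{KL}(\mathcal Q\|\mathcal P)\le qK/2=o(m)$. Pinsker's inequality then yields $\mathcal G(\mathcal Q)\le L^G_{\mathcal S}(\mathcal Q)+\sqrt{\mathrm{pen}/2}\to0$. ∎

### A.5. Proof of Proposition 2

Fix a sufficiently large absolute constant $C_0$. If the claim were false, there would be a sequence with $n,q\to\infty$ and $K\ge C_0k$ along which $\hat{\mathbb E}\mathcal E/\min\{1,r\}\to0$. We may pass to subsequences.

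If $k>n^{3/4}$, Proposition 6 gives $\hat{\mathbb E}\mathcal E\to1$. We can therefore assume $k\le n^{3/4}$. Then either $\sqrt{k/n}=o(\min\{1,\rho\})$, or $\rho=O(\sqrt{k/n})$. Cases 1 and 2 treat the first alternative. They use (6) with an untrained hidden layer, and the remainder in (7) is negligible. Case 3 treats the second alternative.

**Case 1: $\gamma\to\infty$.** Fix $\lambda$ as in (9), and take $d=\lfloor\min\{\gamma/2,\sqrt k\}\rfloor$ and $t=z$. By (7) and (8),
$$\text{accuracy}=\Psi(-\nu_ud/\beta)+o(d/\beta).$$
Since $d/\beta$ is bounded and $\nu\ne\nu'$, the accuracies differ by order $d/\beta\asymp\min\{1,\rho\}$. This is a contradiction.

**Case 2: $\gamma$ is bounded.** Take $d=1$, $t=z$ and $\lambda=c_0\sqrt\gamma$, with $c_0$ a small constant. Define
$$H(w)=\beta\,\mathbf E\Big[\Psi\Big(z-\max_{i\ne y}\big(g_i+\omega_{i1}w/\beta\big)\Big)-\frac12\Big].$$
The main term of (7) equals $1/2+\mathbf EH(\lambda u_1)/\beta$.

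In the notation of Lemma 10, the argument of $\Psi$ is $-(G+f(w))/\beta$. The lemma gives convergence of $G$ to the Gumbel law, and uniform integrability of $\min\{|G|,\beta\}$. Thus, for each $w$,
$$H(w)-H(0)\to-\psi(0)f(w).$$
Lemma 7, applied conditionally on the $\omega_{i1}$, gives $\|H^{(4)}\|_\infty\le Ck^{3/2}/\beta^3\le C$. Third derivatives are therefore uniformly approximated by finite differences, so $H'''(0)\to-\psi(0)f'''(0)\ne0$.

The first two moments of $U$ and $U'$ agree. Taylor's formula gives
$$\mathbf EH(\lambda U)-\mathbf EH(\lambda U')=\tfrac16\bar\kappa\lambda^3H'''(0)+O(\lambda^4).$$
For $c_0$ small enough, the accuracies differ by order $\lambda^3/\beta\asymp\gamma^{3/2}/\sqrt k\ge\rho$. This is again a contradiction.

**Case 3: $\rho=O(\sqrt{k/n})$.** We train the hidden layer to produce an error of order $\sqrt{k/n}$.

Put $e(\mu)=\kappa(\mu)+a(\mu)v(\mu)$. The functions $1,a,e$ are linearly independent on $[0,\infty)$. Indeed, $a(\mu)-\mu$ and $e(\mu)-\mu$ tend to zero at infinity, so the only possible relation is $e=a$. But $e(0)=a(0)+a(0)^3$.

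There are consequently points $\mu^{(1)},\mu^{(2)},\mu^{(3)}\ge0$ and weights $w_1,w_2,w_3$ with
$$\sum_lw_l=0,\qquad\sum_lw_l\,a(\mu^{(l)})=0,\qquad\sum_lw_l\,e(\mu^{(l)})\ne0.$$
After scaling the weights down, choose disjoint intervals $B_1,B_2$ with $\mathbb E[\zeta\mathbf 1_{B_l}(\zeta)]=w_l$. The complement $B_3$ of their union then satisfies the same identity. Define $\chi=\mu^{(l)}$ on $B_l$, so that
$$\mathbb E[\zeta\,a(\chi(\zeta))]=0,\qquad\mathbb E[\zeta\,e(\chi(\zeta))]\ne0.\tag{10}$$

Write $g_j=\widetilde{\mathfrak m}_{yj}$, and set $\mu_j=\chi(g_j)$. As $\mu_j\ge0$, the input is regular for $A=2$. Let $V=2\mathbf EU^2$ and $t=\sqrt Vz+1$. Leave the wrong rows untrained, and set
$$\mathfrak m_y=\widetilde{\mathfrak m}_y+\frac{t}{\alpha\sqrt n}\mathbf 1.$$
Since $\chi$ is fixed, (2) holds for an absolute $C_0$.

Given $g$ and $u$, the wrong outputs are iid centred normals with variance $V_u=\|u\|^2/n+S_u$. Let $X_0$ be the maximum of $q-1$ independent standard normals, independent of $(g,u)$. Then
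$$\text{accuracy}=\mathbf E\,\Psi\Big(\frac{g\cdot u/\sqrt n+t\bar u/\alpha-\sqrt{V_u}\,X_0}{\sqrt{S_u}}\Big).$$
Replacing $S_u$ by $V/2$ in the denominator costs $O(n^{-1/2})$. For the numerator, use $\mathbf E|X_0-z|=O(1)$ and
$$\sqrt{V_u}=\sqrt V+\frac{V_u-V}{2\sqrt V}+O\big((V_u-V)^2\big).$$
Up to $O(n^{-1/2})$ in $L^1$, the numerator equals
$$1+\sqrt V(z-X_0)+\frac1{\sqrt n}\sum_j(g_ju_j+\epsilon\Delta_j),$$
where
$$\epsilon=\frac z{\sqrt n}\to0,\qquad\Delta_j=\sqrt V\Big(\frac{u_j}\alpha-1\Big)-\frac{u_j^2+\varsigma_j-V}{2\sqrt V}.$$
The summands are iid, and they are centred by (10). Let $\tau_u$ be their variance. It tends to the same positive limit in both models. The one-dimensional Berry–Esseen theorem gives
$$\text{accuracy}=\mathbf E\,\Psi\Big(\frac{1+\sqrt V(z-X_0)}{\sqrt{V/2+\tau_u}}\Big)+O(n^{-1/2}).\tag{11}$$

To first order in $\epsilon$, the only part of $\tau_u$ that depends on the model is $-\epsilon V^{-1/2}\,\mathbf E[g_1u_1(u_1^2+\varsigma_1)]$. Given $g_1$, the mean of $u_1(u_1^2+\varsigma_1)$ is $2(\kappa+3av+a^3)$ for the network and $4av+2a^3$ for the approximation. The difference is $2e(\mu_1)$. The two variances therefore differ by
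$$-\frac{2\epsilon}{\sqrt V}\,\mathbb E[\zeta\,e(\chi(\zeta))]+O(\epsilon^2),$$
which has exact order $\epsilon$ by (10).

Since $X_0-z\to0$ in probability, the derivative of the expectation in (11) with respect to $\tau_u$ tends to a non-zero limit. Also $n^{-1/2}=o(\epsilon)$, because $q\to\infty$. The accuracies thus differ by order $\epsilon\asymp\sqrt{k/n}$. This last contradiction proves Proposition 2. ∎

**Constant $q$ in Corollary 4.** Suppose that $q\ge2$ is fixed and $K\ge cn$. Use (6) with an untrained hidden layer, $d=1$, $\pi_0=1$, and constant $t$ and $\eta$. By (7), the accuracy is $\mathbf EH_0(t-\eta u_1)+o(1)$, where $H_0(t)=\mathbf E\Psi(t-X_0)$. The function $H_0$ is bounded and non-constant, with bounded derivatives, so we can choose $t$ with $H_0'''(t)\ne0$. The accuracies then differ by
$$-\tfrac16\bar\kappa\eta^3H_0'''(t)+O(\eta^4)+o(1).$$
For a small enough constant $\eta$, this stays away from zero and (2) holds for large $n$. Hence $\mathcal E$ does not tend to zero in probability. ∎
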